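# A Short Proof of the Corrected Performance Bound for Inverse Transformed Density Rejection

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given for the bound on the rejection constant of inverse transformed density rejection. It covers twice differentiable densities on $(0,\infty)$ with negative derivative, the prescribed design points, and transformation parameters not below the concavity bounds $c_1,c_2\in(-1,0]$ of the pole and tail regions. One elementary integral yields the areas of both hats and both constants. In the original statement of the bound, $c_1$ and $c_2$ are interchanged. That form is shown to follow from the corrected one when $c_1\le c_2$ and to be false in general. The endpoint test for the correctness of the hat is also reproved, by two applications of the mean value theorem.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

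General Terms: Algorithms, Theory

Additional Key Words and Phrases: transformed density rejection, rejection constant, unbounded densities

## 1. INTRODUCTION

An automatic random variate generator serves a whole class of densities. Its user therefore needs two guarantees: that the hat built in the setup lies above the density, and that the expected number of trials is bounded over the class. For monotone densities with a pole, Hörmann, Leydold, and Derflinger [2007] introduced *inverse transformed density rejection* (ITDR) and gave a guarantee of each kind. The first is an endpoint test (their Theorem 6). The second, our main subject, is a performance bound (their Theorem 7).

They deduce the bound from two earlier theorems on optimal design points [Hörmann 1995; Hörmann and Derflinger 1996; Hörmann et al. 2004], one applied to the density and the other to its inverse. We use neither theorem. Our proof has no inverse density, no minimization over design points, and no intersection of tangents, and it treats the logarithmic and power transformations together. After rescaling, both hats are described by one function with integral one, so their areas can be read off.

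The bound needs a correction, because the printed formula attaches each of its two constants to the wrong region. We prove it with the constants in the order in which the two earlier theorems supply them. This gives the printed formula when $c_1\le c_2$, and an example shows that the printed formula can fail otherwise. Throughout, the design points are exact and the transformation parameters are at least $c_1$ and $c_2$. The original argument treats the case of equality.

The constants and design points are due to the authors just cited. For log-concave densities the constant $\mathrm e/(\mathrm e-1)$ is also obtained by Devroye [2014]; see Power [2026] for a recent application. Our lower bound in the pole region is the familiar secant squeeze [Gilks and Wild 1992; Hörmann 1995], and integrating a tangent taken at a mean is the classical device behind Jensen's inequality. As we recall them, the earlier proofs also express the optimal hat areas as areas of rectangles, although we have not been able to consult those proofs again. We claim only the direct common derivation and the correction.

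Section 2 describes the hat and Section 3 contains the whole proof of the bound. Section 4 treats the endpoint test, the parameters chosen by the setup, and the counterexample.

## 2. TRANSFORMED DENSITY REJECTION

Let $f$ be a twice differentiable density on $(0,\infty)$ with $f'<0$; it need not be normalized. Put $T_0(y)=\log y$ and $T_c(y)=-y^c$ for $-1<c<0$. The *local concavity* and the *inverse local concavity* of $f$ are

$$\mathrm{lc}_f=1-\frac{f f''}{f'^2},\qquad \mathrm{ilc}_f(x)=1+\frac{x f''(x)}{f'(x)} .$$

Differentiating twice gives

$$(T_c\circ f)''=T_c'(f)\,\frac{f'^2}{f}\,(c-\mathrm{lc}_f), \tag{1}$$

so $T_c\circ f$ is concave where $\mathrm{lc}_f\ge c$. For $-1<c\le0$ define

$$q_c=(1+c)^{-1/c},\qquad S(c)=\frac1{q_c},\qquad R(c)=\frac1{1-q_c^{1+c}},$$

with $q_0=1/\mathrm e$. Since $\log q_c=-\int_0^1 dt/(1+ct)$, the number $q_c\in(0,1)$ increases with $c$, and $S$ decreases.

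### 2.1 The Hat for a Density with a Pole

ITDR cuts the domain at a point $b>0$ and uses two parameters $c_p,c_t\in(-1,0]$.

- In the *pole region* $(0,b)$, the hat $h_p(x)$ is the affine function of $T_{c_p}(x)$ that touches $f$ at $x_p=q_{c_p}b$.
- In the *tail region* $(b,\infty)$, the hat $h_t$ is such that $T_{c_t}\circ h_t$ is the tangent of $T_{c_t}\circ f$ at a point $x_t>b$ with

$$(x_t-b)f'(x_t)+f(x_t)=0. \tag{2}$$

Such a point exists because $(x-b)f(x)$ is positive and tends to $0$ at both ends of the tail region. The hat is *valid* if it lies above $f$. Its rejection constant is then $\alpha=A_h/A_f$, where

$$A_h=\int_0^b h_p+\int_b^\infty h_t,\qquad A_f=\int_0^\infty f .$$

Theorem 7 of Hörmann et al. [2007] assumes that $\mathrm{ilc}_f\ge c_1>-1$ on $(0,b)$ and $\mathrm{lc}_f\ge c_2>-1$ on $(b,\infty)$, together with the following condition.

CONDITION 1. *The function $\mathrm{ilc}_f$ has no local minimum in $(0,b)$, and $\mathrm{lc}_f$ has none in $(b,\infty)$.*

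Its printed conclusion is

$$\alpha\le\max\bigl(S(c_1),R(c_2)\bigr). \tag{3}$$

However, $S$ is the constant for a hat with one tangent, which ITDR uses in the tail. The constant $R$ belongs to the pole region.

## 3. THE PERFORMANCE BOUND

### 3.1 The Main Idea

We normalize the transformation so that it vanishes at $1$ and has mean one on $(0,1)$. For fixed $c$ write $q=q_c$ and

$$\ell(s)=\ell_c(s)=(1+c)\int_s^1t^{c-1}\,dt,\qquad 0<s\le1 .$$

This function decreases from $\infty$ to $0$, and $\ell(s/a)$ is an affine function of $T_c(s)$ for every scale $a>0$. As $(1+c)q^c=1$, we have

$$\ell(q)=1,\qquad \ell'(q)=-1/q. \tag{4}$$

Integration by parts gives $\int_0^r\ell=r\ell(r)+r^{1+c}$. Taking $r=1$ and $r=q$, we obtain

$$\int_0^1\ell=1,\qquad \int_0^1\min(1,\ell)=1-\int_0^q(\ell-1)=1-q^{1+c}=\frac1{R(c)}. \tag{5}$$

We apply $\ell$ to the abscissa in the pole region and to the ordinate in the tail region.

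### 3.2 The Bound

THEOREM 1. *Let $f$ be a twice differentiable density on $(0,\infty)$ with $f'<0$, and let $b>0$. Suppose that $-1<c_1\le c_p\le0$, that $-1<c_2\le c_t\le0$, and that $\mathrm{ilc}_f\ge c_1$ on $(0,b)$. Then the hat of Section 2.1 satisfies*

$$\frac{A_h}{A_f}\le\max\bigl(R(c_1),S(c_2)\bigr)=\max\left(\frac1{1-1/(1+c_1)^{1+1/c_1}},\ (1+c_2)^{1/c_2}\right),$$

*where $R(0)=\mathrm e/(\mathrm e-1)$ and $S(0)=\mathrm e$.*

PROOF. *The pole region.* By (4), $h_p(x)=f(x_p)+k\,(\ell_{c_p}(x/b)-1)$ for some constant $k$. By (5) the second term integrates to zero, so

$$\int_0^bh_p=b\,f(q_{c_p}b)\le b\,f(q_{c_1}b).$$

Now let $c=c_1$ and write $f(x)=\psi(z)$ with $z=\ell(x/b)\in[0,\infty)$. The function $\psi$ is positive and increasing. Its derivative $\psi'(z)$ is a positive constant times $-x^{1-c}f'(x)$, and

$$\bigl(-x^{1-c}f'(x)\bigr)'=x^{-c}\,|f'(x)|\,\bigl(\mathrm{ilc}_f(x)-c\bigr). \tag{6}$$

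This is nonnegative and $z$ decreases in $x$, so $\psi$ is concave. Hence $\psi(z)\ge\psi(1)\min(1,z)$, where $\psi(1)=f(q_{c_1}b)$. Integrating over $x$ with (5) gives

$$\int_0^bf\ \ge\ \frac{b\,f(q_{c_1}b)}{R(c_1)}\ \ge\ \frac1{R(c_1)}\int_0^bh_p .$$

*The tail region.* Let $c=c_t$, $w=x_t-b$ and $H=f(x_t)/q$. Consider the curve

$$x=b+w\,\ell(y/H),\qquad 0<y\le H,$$

along which $T_c(y)$ is affine in $x$. By (4) it passes through $(x_t,f(x_t))$ with slope $dy/dx=-f(x_t)/w$, which equals $f'(x_t)$ by (2). It is therefore the graph of $h_t$. Integrating over $y$ with (5), and using that $f$ decreases, we get

$$\int_b^\infty h_t=wH=S(c_t)\,(x_t-b)f(x_t)\le S(c_2)\int_b^\infty f. \tag{7}$$

Adding the estimates for the two regions proves the theorem. □

Neither Condition 1 nor the hypothesis $\mathrm{lc}_f\ge c_2$ was needed for this area bound. They serve to make the hat valid. In particular, if $\mathrm{lc}_f\ge c_2$ on $(b,\infty)$, then the hat with $c_p=c_1$ and $c_t=c_2$ is valid, because its parts come from tangents of the concave functions $\psi$ and $T_{c_2}\circ f$.

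COROLLARY 1. *Under the assumptions of Theorem 1, the printed bound (3) holds whenever $c_1\le c_2$.*

PROOF. Since $\min(1,\ell)=1$ on $(0,q)$, (5) gives $R(c_1)\le S(c_1)$. Also $S(c_2)\le S(c_1)$. □

## 4. THE HAT CONSTRUCTED BY THE SETUP

### 4.1 Correctness of the Hat

The setup may try parameters for which the transformed density is not concave. It then compares hat and density at the ends of each region. The following statement justifies this without locating any inflection point.

THEOREM 2. *Let $g$ be continuous on $[l,r]$ and twice differentiable on $(l,r)$, and suppose that $\{g''\le0\}$ is an interval. Let $L$ be the tangent of $g$ at $x_0\in(l,r)$. Then $g\le L$ on $[l,r]$ if and only if $g\le L$ at $l$ and at $r$.*

PROOF. Let $D=g-L$ be nonpositive at $l$ and $r$, and suppose $D(v)>0$. By symmetry we may assume $v>x_0$. As $D(x_0)=0$, the mean value theorem gives points $s_1<x_0<s_2<s_3$ with

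$$D'(s_1)\ge0,\qquad D'(x_0)=0,\qquad D'(s_2)>0,\qquad D'(s_3)<0 .$$

A second application gives $t_1<t_2<t_3$ with $g''(t_1)\le0$, $g''(t_2)>0$ and $g''(t_3)<0$. This contradicts the assumption. The converse is trivial. □

At an infinite end, or an end where $g$ has no finite limit, the test must be read as requiring the inequality at points arbitrarily near that end. Theorem 2 is then applied with these points as endpoints.

Theorem 6 of Hörmann et al. [2007] is the case $g=T_c\circ f$. It assumes that $g''$ is continuous and that $g$ has at most two inflection points and is concave between them. Inflection points are characterized there as the solutions of $\mathrm{lc}_f=c$, that is, as the zeros of $g''$. Under these assumptions $\{g''\le0\}$ is an interval.

Theorem 2 also applies to both parts of the ITDR hat when $f''$ is continuous and Condition 1 holds. The superlevel sets of a continuous function without a local minimum are intervals. By (1) and (6), the set $\{g''\le0\}$ corresponds to $\{\mathrm{lc}_f\ge c_t\}$ for $g=T_{c_t}\circ f$, and to $\{\mathrm{ilc}_f\ge c_p\}$ for $g=\psi$ formed with $c=c_p$.

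### 4.2 Selecting the Parameters

Assume both concavity bounds of Section 2.1, and suppose that the limits used by the setup are evaluated exactly. The parameter $c_t$ is formed by taking averages and minima of values of $\mathrm{lc}_f$ and of its limit at infinity. Thus $c_t\ge c_2$.

The parameter $c_p$ starts at a value not below $c_1$, and it is replaced by $0.9c_p-0.1$ after each failed test. The last such step can take it below $c_1$. Neither Theorem 1 nor the original argument then gives the constant $R(c_1)$, and Theorem 1 has to be applied with $c_p$ in place of $c_1$. Since every parameter not exceeding $c_1$ gives a valid hat, we still have $1+c_p>0.9(1+c_1)$ in this case.

### 4.3 The Order of the Constants

The printed bound (3) is not rescued by Condition 1 or by the setup's choice of $b$. When $\mathrm{ilc}_f(0+)\ge-1/2$, this choice is the first positive root of $xf'(x)+f(x)=0$. We attach a very heavy tail of small mass to a Gamma density.

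THEOREM 3. *There is a twice continuously differentiable density with $f'<0$ and a pole at $0$ that has the following properties. The setup's cut point is $b=1/2$. Condition 1 and both concavity bounds hold with $c_1=-1/2$ and $c_2=-1+10^{-6}$. Every valid hat of Section 2.1 with this $b$ violates (3).*

PROOF. Put $\varepsilon=10^{-6}$ and $u=-f/f'$, so that $\mathrm{lc}_f=-u'$. On $(0,16]$ let $f(x)=x^{-1/2}\mathrm e^{-x}$. There

$$u(x)=\frac{2x}{2x+1},\qquad \mathrm{lc}_f(x)=-\frac2{(2x+1)^2},\qquad \mathrm{ilc}_f(x)=\frac12-x-\frac1{2x+1}.$$

Extend $u$ to a continuously differentiable function whose derivative increases strictly on $[16,\infty)$ to the limit $1-\varepsilon$. Extend $f$ by $(\log f)'=-1/u$.

On $[0,1/2]$ the function $\mathrm{ilc}_f$ is strictly concave, with value $-1/2$ at both ends. The function $\mathrm{lc}_f$ increases strictly from $-1/2$ on $[1/2,16]$ and then decreases strictly to $c_2$. The first positive root of $u(x)=x$ is $1/2$. This verifies the claims on $b$, Condition 1 and the concavity bounds.

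On $[16,\infty)$ we have $(uf)'=(u'-1)f\le-\varepsilon f$. Therefore

$$A_f\le\sqrt\pi+\frac{u(16)f(16)}{\varepsilon}<\sqrt\pi+10^6\,\mathrm e^{-16}<2 .$$

As $x\to\infty$ we have $u(x)/x\to-c_2$, and so $\log f(x)/\log x\to1/c_2$. The corresponding limit for $h_t$ is $1/c_t$, or $-\infty$ if $c_t=0$. A valid hat must therefore have $c_t\le c_2$, which gives $S(c_t)\ge S(c_2)>10^6$.

Equation (2) reads $u(x_t)=x_t-1/2$. Since $u'<1$ in the tail region, its only solution is $x_t=(1+\sqrt2)/2$, and $(x_t-b)f(x_t)>0.19$. The equalities in (7) now yield

$$\alpha>\frac{0.19\cdot10^6}{2}=95\,000 .$$

On the other hand, $S(c_1)=4$. With $t=\varepsilon\log(1/\varepsilon)/(1-\varepsilon)>1.38\cdot10^{-5}$ we also have

$$R(c_2)=\frac1{1-\mathrm e^{-t}}\le1+\frac1t<73\,000 .$$

Hence (3) fails. □

## 5. CONCLUSIONS

For transformation parameters not below $c_1$ and $c_2$, the rejection constant of ITDR with exact design points is at most $\max(R(c_1),S(c_2))$. Both hat areas follow from the integral of one normalized transformation. They are compared with the density through a secant in the pole region and a rectangle in the tail. The printed form of the bound holds under the same assumptions when $c_1\le c_2$, but not in general. The correction leaves the algorithm unchanged.
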